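# Threshold Partition Coding: The Optimal Savings of Low-Degree Output Codes for Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of noisy binary classifiers needed to recover $K$ attributes is determined, up to a constant factor, when each classifier targets the sign of a degree-$d$ polynomial of the attributes. As in the analysis of parity partition coding, the attributes are uniform and the classifiers are independent copies of a fixed noisy binary asymmetric channel, of capacity $C$. For $3\le d\le\sqrt K$ and error probability $\epsilon\le1/4$, the answer is $\Theta(K+\sqrt K\log(1/\epsilon)/d)$. At fixed degree, the largest savings over repetition are therefore of order $\sqrt K$, not $K$. Degree three attains the Shannon limit of $K/C$ classifiers on every such channel, with polynomial-time decoding. Degree two does the same when both error rates are at most $1/5$. On symmetric channels with $C<1/2$, degree one does not. Finally, no code of fixed degree attains the limit if it keeps all the primitive attribute classifiers.

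## 1 Introduction

A multi-label classifier reports which of $K$ attributes an instance has: for a face, whether there is a hat, a beard, glasses, and so on. Blake, Castiglione, Srinivasa and Brubaker [1] make such a classifier more accurate by also learning derived attributes and decoding the outputs as an error control code. Their analysis uses a Shannon code and predicts savings of order $K$ over a repetition ensemble. Their implementation uses the primitive attributes and their two-bit parities, which a quadratic feature transformation makes linearly separable.

A quadratic transformation of the primitive attributes can separate much more than two-bit parities. We ask how far the technique improves if we may use every attribute that a degree-$d$ transformation separates. We address three questions, all in the independent-error model of [1].

First, how large can the savings be? For $3\le d\le\sqrt K$, we show that they are
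$$\Theta\big(\min\{\log(K/\epsilon),\ d\sqrt K\}\big).$$
Savings of order $K$ need degree $\Omega(\sqrt K)$, and two-bit parities save only a constant factor once $\epsilon\le1/K$ (Theorems 1 and 2).

Second, can a fixed degree reach the Shannon limit itself? We show that degree three does so on every binary asymmetric channel, and that degree two does so when both error rates are at most $1/5$. All attributes are recovered, in polynomial time (Theorems 2 and 3). On symmetric channels with error rate between $0.111$ and $0.2$, two is the least possible degree (Theorem 4).

Third, should the primitive classifiers be kept? We show that keeping all of them rules out the Shannon limit at every fixed degree. On symmetric channels they cost $e^{-\Theta(d)}K$ extra classifiers (Theorem 5).

## 2 Prior Work

Error correcting output codes were introduced in [2]. The authors of [3, 4] study recovery from parity queries, and show in their models that queries of bounded weight must number at least of order $K\log K$.

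The closest work is in statistical physics, following Sourlas [5]. The authors of [6] encode with tree-like perceptrons and predict, by the non-rigorous replica method, that some of these codes saturate the Shannon bound on the binary asymmetric channel. Our quadratic attribute is the non-monotonic perceptron of that literature [6, 7]. The authors of [8] make a similar prediction for Gaussian polynomial encoders on the Gaussian channel.

The authors of [9] prove a variational formula for the mutual information of random generalized linear models, including the non-monotonic perceptron, and evaluate thresholds for almost exact recovery numerically. To our knowledge, it has not been proved that threshold functions of one fixed degree attain capacity on all binary asymmetric channels, even with unlimited decoding time.

Our main tool, Lemma 1, is a two-point inequality of the kind due to Bonami and Beckner. Such inequalities deteriorate for biased bits (see [10, Ch. 10]). We show that the optimality condition for the channel input essentially cancels this loss. We also use Gallager's tilted union bound [11] and Forney's idea of concatenation [12]. The lower bounds use known facts about threshold functions [13, 14, 15], stated below.

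## 3 Problem Setup

The primitive attribute string $X$ is uniform on $\{\pm1\}^K$.

**Definition 1.** A *degree-$d$ attribute* is a function $f:\{\pm1\}^K\to\{\pm1\}$ that is the sign of a real polynomial of degree at most $d$. A *degree-$d$ threshold partition code* of length $N$ is a list $f_1,\dots,f_N$ of such attributes.

For example, a primitive attribute has degree one, and a two-bit parity has degree two.

Classifier $a$ outputs $Y_a$, obtained by sending $f_a(X)$ through a channel $W$, independently for each $a$. The channel flips $+1$ with probability $p_+$ and $-1$ with probability $p_-$. We assume $0<p_++p_-<1$. We write $C$ for the capacity in bits and $P$ for the output law under the capacity-achieving input. Constants may depend on the channel.

**Definition 2.** $N_d(K,\epsilon)$ is the least length of a degree-$d$ code from whose outputs some decoder recovers $X$ with error probability at most $\epsilon$.

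This also governs sharpness in the sense of [1]. By Markov's inequality, error $\epsilon$ makes a fraction $1-\sqrt\epsilon$ of the $2^K$ categories $(1-\sqrt\epsilon)$-accurate. Conversely, if a fraction $1-\epsilon$ are $(1-\epsilon)$-accurate, the error is at most $2\epsilon$.

We use two facts about a degree-$d$ attribute $f$.

* **(F1)** Its average sensitivity $\sum_i\Pr[f(X)\ne f(X^{\oplus i})]$ is at most $8d\sqrt K$ [15]. The earlier bound of Kane [14] is weaker by a polylogarithmic factor for fixed $d$.
* **(F2)** Its Fourier coefficients satisfy $\sum_{|S|\le d}\hat f(S)^2\ge e^{-2d}$. For $d=1$ the sum is at least $1/2$ ([13]; see [10, Ch. 5]).

## 4 Complexity Analysis and Comparison to Repetition Coding

**Theorem 1.** For all $1\le d\le K$ and $0<\epsilon\le1/4$,
$$N_d(K,\epsilon)\ge\max\left\{\frac{(1-\epsilon)K-1}{C},\ \frac{\sqrt K\,\ln(1/(2\epsilon))}{8d\,\ln(1/(p_++p_-))}\right\}.$$

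**Proof:** The first bound is Fano's inequality. For the second, note that $\sum_y\min_uW(y|u)=p_++p_-$. So if two codewords differ in $D$ places, their conditional error probabilities sum to at least $(p_++p_-)^D$. Apply this to the ends of a uniformly random edge of the cube. By (F1), $\mathbb ED\le8dN/\sqrt K$, and Jensen's inequality gives $2\epsilon\ge(p_++p_-)^{8dN/\sqrt K}$. ∎

A repetition code needs $\Theta(K\log(K/\epsilon))$ classifiers, since its $K$ attributes fail independently, each with probability exponential in the number of repetitions. By Theorem 1, the savings are $O(\min\{\log(K/\epsilon),d\sqrt K\})$.

For primitive attributes and two-bit parities, the same proof has $\mathbb ED\le2N/K$. Their savings are therefore $O(1)$ when $\epsilon\le1/K$.

## 5 Threshold Partition Coding Techniques

We now match Theorem 1. Low-degree attributes give correlated codewords, and the main task is to show that this correlation costs no rate.

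### 5.1 A Two-Point Inequality at Capacity

Define
$$\theta_y=\frac{|W(y|1)-W(y|{-1})|}{W(y|1)+W(y|{-1})},\qquad \ell(\theta)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k+1)},\qquad \gamma=\frac{\min_y\ell(\theta_y)-0.0122}{2}.$$
Always $\gamma\ge-0.0061$. If $p_+,p_-\le1/5$, then both $\theta_y\ge3/5$, and so $\gamma\ge0.0278$.

**Lemma 1.** Let $U$ and $U'$ each have the capacity-achieving law, with correlation coefficient $\xi$. Let $0<h\le1$ and $s=(1+h)/2$. If
$$1-\xi\ \ge\ \frac{2h}{1+h}\,e^{-\gamma(1-h)},\tag{1}$$
then $\mathbb E[W(y|U)^sW(y|U')^s]\le P(y)^{2s}$ for both outputs $y$.

**Proof:** Fix $y$ and put $\theta=\theta_y$. Rescale $W(y|U)$ to a variable $Z$ with values $z_\pm=1\pm\theta$. Its mean is
$$\mu=\mu_y=\frac{2P(y)}{W(y|1)+W(y|{-1})}.$$
The rescaled left side is $\mathbb EZ^{2s}-(1-\xi)\operatorname{Var}Z^s$. So we must show $\Gamma(\mu)\le1-\xi$, where
$$\Gamma(\mu)=\frac{\mathbb EZ^{2s}-\mu^{2s}}{\operatorname{Var}Z^s}=\frac{(z_+-z_-)^2}{(z_+^s-z_-^s)^2}\,\Delta(z_+,z_-,\mu)$$
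and $\Delta$ is the second divided difference of $z^{2s}$. If $h=1$ then $\Gamma=1$, so assume $h<1$.

*The effect of bias.* For some $c>0$ we have $z^{2s}=c\int_0^\infty\frac{z^2}{z+t}t^{2s-2}dt$. Hence
$$\Delta=c\int_0^\infty\frac{t^{2s}\,dt}{(z_++t)(z_-+t)(\mu+t)}.$$
The three quantities $-z\,\partial_z\ln\Delta$, one for each argument $z$, are nonnegative. By homogeneity they sum to $2-2s$. Since $\mu\le z_+$, the one for $\mu$ is at most the one for $z_+$, and so is at most $1-s$. Therefore
$$\Gamma(\mu)\le\Gamma(1)\min(\mu,1)^{-(1-s)}.\tag{2}$$

*The unbiased case.* We have $\Gamma(1)=2F/(F+G)$, where
$$F=\tfrac12(z_+^{2s}+z_-^{2s})-1,\qquad G=1-(1-\theta^2)^s.$$
Both are power series in $\theta^2$ with positive coefficients. The ratios $r_k$ of their coefficients of $\theta^{2k}$ satisfy $r_1=h$ and $r_{k+1}=r_k(1-\frac{2s}{2k+1})$. Thus $F\le hG(1-2s\lambda/3)$, where $\lambda=1-s\theta^2/G$. It follows that
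$$\Gamma(1)\le\frac{2h}{1+h}\cdot\frac{1-(1+h)\lambda/3}{1-h\lambda/3}\le\frac{2h}{1+h}(1-\lambda/3).$$

The function $s\mapsto s\theta^2/G$ is convex, because $z/(1-e^{-z})$ is. Interpolating between $s=1/2$ and $s=1$ gives $\lambda\ge(1-s)(1-\sqrt{1-\theta^2})$.

Now compare the series $(1-\sqrt{1-\theta^2})/3$ with $\ell(\theta)$. The ratio of their coefficients of $\theta^{2k}$ is $1$ at $k=1$, increases for $k\ge2$, and exceeds $1$ at $k=5$. The deficits at $k=2,3,4$ total $\frac1{120}+\frac1{336}+\frac1{1152}<0.0122$. Hence
$$\Gamma(1)\le\frac{2h}{1+h}\,e^{-(1-s)(\ell(\theta)-0.0122)}.\tag{3}$$

*Optimality of the input.* At capacity, $W(\cdot|1)$ and $W(\cdot|{-1})$ have the same divergence from $P$. Equivalently,
$$\sum_y\int_{W(y|-1)}^{W(y|1)}\ln\frac z{P(y)}\,dz=0.$$
The two intervals have equal length and opposite orientation, so the two integrands have the same average. That average is $-\ell(\theta_y)-\ln\mu_y$. Thus $\ell(\theta_y)+\ln\mu_y$ does not depend on $y$.

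Since $P$ sums to one, some $\mu_y$ is at least $1$. So for both outputs,
$$\ell(\theta_y)+\min(\ln\mu_y,0)\ge\min_{y'}\ell(\theta_{y'}).$$
With (2) and (3), this bounds $\Gamma(\mu)$ by the right side of (1). ∎

### 5.2 Cubic and Slab Attributes

We use two random attributes on $\{\pm1\}^k$, with independent standard Gaussian coefficients.

* A *cubic attribute* is the sign of $k^{-3/2}\sum_{i,j,l}g_{ijl}x_ix_jx_l-t$.
* A *slab attribute* equals the less likely channel input when $\langle g,x\rangle^2\le\tau k$, and the other input otherwise. It has degree two.

We choose $t$ and $\tau$ so that $f(x)$ has the capacity-achieving law for every $x$. If $p_+,p_-\le1/5$, we use slabs and set $d_0=2$. Otherwise we use cubics and set $d_0=3$.

For strings $x,x'$, let $q=\langle x,x'\rangle/k$. Let $\xi(q)$ be the correlation coefficient of $f(x)$ and $f(x')$, and let $h(q)$ be the binary entropy of $(1-q)/2$ in bits.

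**Lemma 2.** For every $q\in(-1,1)$, inequality (1) holds with $\xi=\xi(q)$ and $h=h(q)$.

**Proof:** The Appendix verifies this for balanced attributes and $q\ge0$. Here we reduce to that case, using Plackett's formula for the derivative of a bivariate normal probability in its correlation.

*Cubics.* The two Gaussian forms have correlation $q^3$, so $\xi(q)$ is proportional to
$$\int_0^{q^3}e^{-t^2/(1+r)}(1-r^2)^{-1/2}\,dr,$$
with $\xi(1)=1$. The exponential factor is nondecreasing in $r$. Hence $\xi(q)\le\frac2\pi\arcsin|q|^3$, which is the balanced value at $|q|$.

*Slabs.* Here $\xi$ is even in $q$. Let $\beta\le1/2$ be the mass of the slab, and write $|q|=\cos2\omega$. Then
$$\beta(1-\beta)(1-\xi)=\frac2\pi e^{-\tau/2}\int_0^\omega\kappa\,d\varphi,\qquad \kappa=e^{-\tau v/2}-e^{-\tau/(2v)},\quad v=\tan^2\varphi.\tag{4}$$
So $\xi$ is the mass of $[\omega,\pi/4]$ under the density proportional to $\kappa$ on $[0,\pi/4]$. We show that this mass increases with $\tau$ while $\beta\le1/2$.

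Put $z=\tau(1/v-v)/2$ and $\psi(z)=z/(e^z-1)$. Then
$$S:=\partial_\tau\ln\kappa=-v/2+\psi(z)/\tau.$$
By (4) at $\omega=\pi/4$, the mean of $S$ is $\frac12+\partial_\tau\ln(\beta(1-\beta))\ge\frac12$.

We claim that $\psi(z)\ge v$ wherever $S\ge1/2$. If $v\ge\tau/2$, then $\psi(z)\ge1-z/2\ge(1+v^2)/2\ge v$. If $v<\tau/2$, then $S\ge1/2$ gives $\psi(z)\ge\tau/2>v$.

Since $-\psi'\ge\psi/2$, at such points with $v<1$ we have
$$\partial_vS\ge-\tfrac12+\tfrac14\psi(z)(1+v^{-2})>0.$$
So $S$ crosses its mean only once, from below. The mass of every upper interval therefore increases with $\tau$, and $\xi$ is largest at $\beta=1/2$. ∎

**Lemma 3.** For every $0<R<C$, there are degree-$d_0$ codes with $k$ primitive attributes, length $n=\lceil k/R\rceil$ and conditional entropy $H(X|Y)=o(k)$.

**Proof:** Draw $n$ independent attributes. Put $L(x)=\prod_aW(Y_a|f_a(x))/P(Y_a)$, and fix $R<R'<C$. If $x$ is the true string, then $L(x)\ge2^{nR'}$ with probability $1-o(1)$, by the law of large numbers.

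Let $Q$ be the law under which the $Y_a$ are drawn from $P$, independently of each other and of the code. The true law has density $L(x)$ with respect to $Q$. Take $x'\ne\pm x$, $h=h(q)$ and $s=(1+h)/2$. On the event $L(x')\ge L(x)\ge2^{nR'}$ we have $L(x)\le2^{-hnR'}L(x)^sL(x')^s$. By Lemmas 1 and 2, this event has probability at most
$$2^{-hnR'}\,\mathbb E_Q[L(x)^sL(x')^s]\le2^{-hnR'}.\tag{5}$$

At most $2^{hk}$ strings have overlap $q$ with $x$, and $nR'-k=\Omega(k)$. So for each fixed $q_0<1$, a union bound shows that the maximum likelihood estimate has overlap $|q|>q_0$ with probability $1-o(1)$. Averaged over codes, $H(X|Y)\le kh(q_0)+o(k)$ bits. Let $q_0\to1$, and fix a code that is no worse than average. ∎

### 5.3 Exact Recovery

To remove the remaining errors we use parities of random halfspaces. A halfspace $\operatorname{sign}\langle g,x\rangle$ has correlation $1-\frac4\pi\arcsin\sqrt\delta\le1-\sqrt\delta$ on two strings at relative distance $\delta$. For odd $r$, the product of $r$ independent halfspaces has degree $r$. It separates the two strings with probability at least $\frac14\min(1,r\sqrt\delta)$.

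Put $B=\sum_y\sqrt{W(y|1)W(y|{-1})}<1$ and $b=(1-B)/4$. Given the outputs for $m$ such products, the Bhattacharyya bound says that the wrong string is at least as likely as the true one with probability at most
$$\exp\big(-bm\min(1,r\sqrt\delta)\big).\tag{6}$$

**Theorem 2.** For every $\eta>0$ there is a constant $A$ such that, for all large $K$, all $d_0\le d\le\sqrt K$ and all $0<\epsilon\le1/4$,
$$N_d(K,\epsilon)\le\Big(\frac1C+2\eta\Big)K+A\,\frac{\sqrt K}{d}\ln\frac1\epsilon.$$

**Proof:** Choose $\delta_0>0$ so that the binary entropy of $\delta$, in nats, is at most $b\eta\sqrt\delta/2$ for all $\delta\le\delta_0$. Put $\zeta=b\eta\sqrt{\delta_0}/2$.

By Lemma 3, fix a code of constant size $k$, with length at most $(1/C+\eta)k$ and conditional entropy at most $\zeta k/3$ nats. Apply it to $\lfloor K/k\rfloor$ disjoint blocks. From these outputs, list all strings of posterior probability at least $e^{-\zeta K}$.

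The negative log posterior of $X$ is a sum of independent bounded terms with total mean at most $\zeta K/3+k$. By Hoeffding's inequality, the list misses $X$ with probability at most $e^{-c'K}$, for some $c'>0$.

The list has at most $\exp(b\eta K\sqrt\delta/2)$ members at distance $\delta K$ from $X$. For $\delta\le\delta_0$ this follows from the entropy bound, and otherwise from the size of the list.

Let $r$ be the largest odd number at most $d$. Append $\lceil\eta K\rceil$ random halfspaces and $m$ random $r$-fold products. Output the list member that is most likely according to the appended outputs alone, and let $D$ be its distance from $X$. By (6), for $j\ge1$,
$$\Pr[X\text{ is listed},\ D=j]\le\exp\Big(-\tfrac12b\eta\sqrt{jK}-bmr/\sqrt K\Big).\tag{7}$$

With $m=\lceil\sqrt K\ln(1/\epsilon)/(br)\rceil$, the error is at most $e^{-c'K}+\epsilon/2$ for large $K$. This settles the case $\epsilon\ge2e^{-c'K}$.

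For smaller $\epsilon$ we have $K=O(\ln(1/\epsilon))$. Use only $\lceil\sqrt K\ln(2^K/\epsilon)/(br)\rceil$ random $r$-fold products, and sum (6) over all strings. In both cases, fix a code that is no worse than average. ∎

Theorems 1 and 2 give
$$N_d(K,\epsilon)=\Theta\Big(K+\frac{\sqrt K}{d}\log\frac1\epsilon\Big)\qquad(d_0\le d\le\sqrt K).$$
They also give $N_d(K,\epsilon)=(1+o(1))K/C$ whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(d\sqrt K)$.

### 5.4 Fast Decoding

**Theorem 3.** For every fixed $\eta>0$ and all large $K$, there is a degree-$d_0$ code of length at most $(1/C+4\eta)K$ that can be decoded with error at most $1/K$ in $K^{O(1)}$ arithmetic operations. The exponent depends on $\eta$ and the channel.

**Proof:** Take the construction of Theorem 2 with $m=0$ on $k=\lceil\log_2K\rceil$ attributes. Put $c=\min(b\eta/6,c'/3)$. By (7) and the bound on missing the list, this code can be fixed so that
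$$\mathbb E\,e^{c\sqrt{kD}}\le1+e^{-c\sqrt k}.$$
Apply it to disjoint blocks, and decode each by exhaustive search in $2^kk^{O(1)}$ operations.

Form groups of $k^2$ blocks. Give an error pattern in a group the cost $\sum_i\sqrt{kD_i}$, where $D_i$ is its weight in block $i$. By independence and Markov's inequality, the true pattern has cost above $(2/c)\ln K$ with probability at most $2/K^2$.

Since $\binom kj\le(ek/j)^j\le e^{2\sqrt{kj}}$, the number of patterns within this cost is at most
$$K^{6/c}\Big(\sum_j\binom kje^{-3\sqrt{kj}}\Big)^{k^2}\le K^{6/c}\big(1+ke^{-\sqrt k}\big)^{k^2}\le2K^{6/c}.$$
They can be enumerated by depth-first search.

Append $\lceil\eta k^3\rceil$ random halfspaces to each group, and use their outputs to choose the most likely candidate. By (6), a given wrong candidate beats or ties the true one with probability at most $\exp(-b\eta k^{3/2})=K^{-\omega(1)}$. So the halfspaces can be fixed to make each group fail with probability at most $3/K^2$.

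Fewer than $k^3$ attributes lie outside complete groups. Repeat each of them $k^2$ times. The total error is at most $3/(Kk^3)+k^3B^{k^2}\le1/K$. ∎

## 6 Evaluating Linear and Primitive Attribute Classifiers

We now examine two simplifications: dropping the feature transformation, and keeping the primitive classifiers. Call a sequence of codes *reliable* if its error tends to zero as $K\to\infty$. In this section information is measured in nats, so reliability implies $I(X;Y)\ge(1-o(1))K\ln2$. For a symmetric channel, write $p_+=p_-=p$ and $\theta=1-2p$.

**Theorem 4.** Suppose the channel is symmetric and $C<1/2$. Put $u_0=\theta^2(\frac1{2C}-1)>0$. Every reliable sequence of degree-one codes satisfies
$$\liminf\frac NK\ge\frac1C+\frac{u_0-\ln(1+u_0)}{2\ln2}.$$

**Proof:** Let $Q$ be uniform on $\{\pm1\}^N$, and let $\mathcal D$ be the divergence of the law of $Y$ from $Q$. Then $I(X;Y)=NC\ln2-\mathcal D$.

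Put $m=K+1$. Let $M$ be the $N\times m$ matrix of the Fourier coefficients of $f=(f_1,\dots,f_N)$ of degree at most one. Let $\Pi$ be an orthogonal projection of rank $m$ whose range contains the columns of $M$. By Parseval's identity and (F2),
$$\mathbb E\|\Pi f(X)\|^2\ge\|M\|_F^2\ge N/2.$$
Hence
$$\mathbb E\|\Pi Y\|^2\ge\theta^2N/2+(1-\theta^2)m\ge(1+u_0-o(1))m,$$
where we used $N\ge(1-o(1))K/C$.

For $0<\lambda<1$ and a standard Gaussian vector $g$, the bound $\cosh z\le e^{z^2/2}$ gives
$$\mathbb E_Q\,e^{\lambda\|\Pi Y\|^2/2}=\mathbb E_g\mathbb E_Q\,e^{\sqrt\lambda\langle\Pi g,Y\rangle}\le(1-\lambda)^{-m/2}.$$
The variational formula for divergence, with $\lambda=u_0/(1+u_0)$, now gives $\mathcal D\ge\frac m2(u_0-\ln(1+u_0)-o(1))$. ∎

Since $C<1/2$ for $p\ge0.111$, the least degree that attains the Shannon limit is exactly two for $0.111\le p\le0.2$.

**Theorem 5.** Let $\sigma_d$ be the infimum of $\liminf(N/K-1/C)$ over reliable sequences of degree-$d$ codes that contain all $K$ primitive attributes.

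1. If $p_+\ne p_-$, then $\sigma_d$ is at least a positive constant that does not depend on $d$.
2. If $p_+=p_-$, then $\sigma_d>0$ for every $d$, and $\sigma_d=e^{-\Theta(d)}$ as $d\to\infty$.

**Proof:** If the uniform input were optimal, both $\mu_y$ in the proof of Lemma 1 would equal $1$. The two $\theta_y$ would then be equal, which forces $p_+=p_-$. So on an asymmetric channel each primitive classifier carries a fixed amount less than capacity. Part 1 follows from $I(X;Y)\le\sum_aI(f_a(X);Y_a)$.

Now let the channel be symmetric, and let $V$ be the string of primitive outputs. For any other classifier,
$$\mathbb E[Y_a\mid V]=\theta\sum_S\theta^{|S|}\hat f_a(S)\prod_{i\in S}V_i.$$
By (F2), this has mean square at least $\nu=\theta^{2d+2}e^{-2d}$. Pinsker's inequality gives $H(Y_a|V)\le\ln2-\nu/2$. Therefore
$$I(X;Y)\le NC\ln2-(N-K)\nu/2.$$
Since $N-K\ge(1/C-1-o(1))K$ and $C<1$, we obtain $\sigma_d=\Omega(\nu)$.

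For the upper bound, take $N\ge K/C$. Let the derived attributes be random $r$-fold products of halfspaces, with $r$ the largest odd number at most $d$. Choose $\delta_0$ as in Theorem 2, with $\eta=1/C-1$. By (6), wrong strings within distance $\delta_0K$ contribute $o(1)$ to the maximum likelihood error.

For the other strings use the change of measure in (5), with $h=s=1$. In $\mathbb E_Q[L(x)L(x')]$, primitive classifier $i$ contributes the factor $1+\theta^2x_ix_i'$. The product of these factors sums to $2^K$ over all $x'$. Each derived classifier contributes at most $1+\rho^r$, where $\rho=1-\sqrt{\delta_0}$.

The error is thus at most $o(1)+2^{K-NR'}(1+\rho^r)^N$ for any fixed $R'<C$. Every rate $K/N$ below $C-2\rho^r$ is reliable, so $\sigma_d=O(\rho^d)$. ∎

## 7 Conclusion

In the independent-error model, output codes of fixed degree $d\ge d_0$ can save a factor of order $\sqrt K$ over repetition, and no more. A cubic transformation reaches the Shannon limit on every binary asymmetric channel. A quadratic one does so when both error rates are at most $1/5$. Neither does so if all primitive classifiers are kept.

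We have not determined whether degree two suffices on noisier channels, or whether degree one fails on the channels outside Theorem 4. Our results concern the channel model only. They do not show that trained classifiers for these attributes make independent errors.

## Appendix: The Balanced Case of Lemma 2

Let $0\le q<1$, $u=q^2$, $J=1-h(q)$ and $T=J/(2-J)$. Inequality (1) reads
$$1-\xi\ge(1-T)e^{-\gamma J}.\tag{8}$$

Since $J=\sum_{k\ge1}u^k/(2k(2k-1)\ln2)$, the series of $T$ in $u$ has positive coefficients. The balanced slab has $\tau=0.454936\ldots$, and its Hermite expansion gives
$$\xi=\frac8\pi e^{-\tau}\sum_{k\ge1}\frac{\mathrm{He}_{2k-1}(\sqrt\tau)^2}{(2k)!}\,u^k.$$
The first coefficients, to within $10^{-5}$, are as follows.

| | $u$ | $u^2$ | $u^3$ | $u^4$ | $u^5$ | $u^6$ |
|---|---|---|---|---|---|---|
| $T$ | .36067 | .19020 | .11433 | .07422 | .05088 | .03637 |
| slab $\xi$ | .36752 | .19838 | .11596 | .06892 | .04041 | |

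**An entropy bound.** We first show that
$$1-T\le1.01\arccos q.\tag{9}$$
Put $y=\sqrt{(1-q)/2}$ and $z=1.01\arcsin y$, so that $2z=1.01\arccos q$. The bounds $\ln(1/y)\le\ln(1/0.28)+0.28/y-1$ and $-(1-y^2)\ln(1-y^2)\le y^2-y^4/2$ give
$$h\le0.808y+2.231y^2-0.72y^4.$$
Using $\arcsin y\ge y+y^3/6$, we obtain
$$z+z^2+z^3+z^4-h\ge y\,(0.202-1.211y+1.198y^2+2.1y^3).$$
The cubic is convex on $[0,1]$. At $y=0.2875$ its value exceeds $0.0027$ and its slope lies in $(-0.002,0)$, so it is positive on $[0,1]$. Hence $h/(1+h)\le z$, which is (9).

**Cubics.** Here $\xi=\frac2\pi\arcsin q^3$ and $\gamma\ge-0.0061$.

For $0<q\le0.8$ we have $\xi\le0.669q^3$, and
$$T/q^3\ge0.3606/q+0.1901q+0.1143q^3+0.0742q^5.$$
The right side is convex, and at $0.8$ it is decreasing and exceeds $0.685$. Hence $T-\xi\ge0.02T$. On the other hand, $J\le2T$ gives $e^{0.0061J}-1\le0.013T$. This proves (8), which is trivial at $q=0$.

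For $q\ge0.8$, note that $\arccos q^3$ is concave as a function of $\arccos q$, since its derivative is $3q^2/\sqrt{1+q^2+q^4}$. So $(1-\xi)/\arccos q$ is at least its value at $0.8$, which exceeds $1.022>1.01e^{0.0061}$. Now (9) gives (8).

**Slabs.** Here $\gamma\ge0.0278$. In (4), use $e^{-x}\ge1-x$ on the first term. On the second, substitute $\cot\varphi$ and use the Gaussian tail bound. With $w=\cot\omega$, this gives
$$1-\xi\ge\frac8\pi e^{-\tau/2}\left(\omega-\frac\tau2(\tan\omega-\omega)-\frac{e^{-\tau w^2/2}}{\tau w(1+w^2)}\right).$$
At $q=0.85$ the right side exceeds $0.5535$, and $0.615<J<0.616$.

Let $q\ge0.85$. The integrand in (4) decreases in $\varphi$, so $(1-\xi)/\arccos q$ is at least its value at $0.85$. That value exceeds $0.997>1.01e^{-0.0278\cdot0.615}$. Now (9) gives (8).

Let $q\le0.85$, so that $u\le0.7225$. At $u=0.7225$ we have $\xi\le0.4465$, and the five tabulated terms sum to at least $0.4395$. All coefficients are nonnegative, so the remaining terms total at most $0.05u^6$ throughout the interval. Hence
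$$\xi-T\le u\,\big(0.0069+0.0082u+0.0017u^2-0.0052u^3\big)+u^5(0.0137u-0.0104),$$
and the last term is not positive.

Convexity gives $T\le0.616u$. Also $J\ge0.7213u+0.1202u^2$ and $1-e^{-\gamma J}\ge0.0275J$. Therefore
$$(1-T)(1-e^{-\gamma J})\ge u\,(0.0198-0.0105u).$$
So (8) follows if
$$0.0129-0.0187u-0.0017u^2+0.0052u^3\ge0.$$
This polynomial decreases on $[0,0.7225]$ and exceeds $0.0004$ at the right endpoint. ∎
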